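# A Square-Root Memory Threshold for Search in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learner must find a sparse reward before it can learn from it. Whitehead proved that zero-initialized Q-learning needs exponential time for this on homogeneous state spaces that drift away from the goal. Koenig and Simmons proved that other tabular learners need only polynomial time. The first learner retains nothing during its search, while the others retain something about every state.

This paper determines how much must be retained in 1-step invertible spaces with $n$ states and bounded degree. *Every* agent with at most $n^{1/2-\varepsilon}$ bits of memory needs time $\exp(\Omega(\sqrt n))$ on some homogeneous task with a constant number of actions. This remains true with a perfect external critic and free restarts.

The exponent $1/2$ is exact. An agent with $n^{1/2+\varepsilon}$ bits finds the goal in polynomial time, without a critic, restarts or an inverse model. Below the threshold, and allowing up to $n$ actions, the logarithm of the optimal search time with $m$ bits is $n/m$ up to polylogarithmic factors.

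## Introduction

When reward is given only at a goal, learning begins with an uninformed search. The main theorem of [Whitehead, 1991] (Theorem 8 there) shows that this search can take zero-initialized Q-learning time exponential in the depth of the state space. Whitehead expected the same of other algorithms that rely on unbiased search. It is not true of all uninformed learners, since a change of initial values makes Q-learning polynomial [Koenig and Simmons, 1993; 1996]. That remedy, however, uses a table at least as large as the state space.

We find the range in which Whitehead's conclusion holds for all algorithms. The exponential bound extends to every agent whose memory is polynomially smaller than $\sqrt n$, whatever exploration bonus, model or function approximator it uses. A new algorithm, called *wall building*, shows that it extends no further. To our knowledge, neither an exponential bound for general agents with polynomial memory nor a polynomial-time agent with $n^{1-\Omega(1)}$ bits was known for these spaces.

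The body of the paper states the results and explains the main ideas. Complete proofs are in the appendix.

## Characterizing state spaces and agents

A state space has at most $n$ states, with distinct names in $[n]=\{1,\dots,n\}$, and $b$ deterministic actions, where $2\le b\le n$. A *task* adds a start state and a goal $G$. No reward is given before $G$ is entered. The *search time* is the number of actions taken until then. Logarithms are to base 2, and $n$ is assumed large. The first three definitions follow Whitehead.

**Definition 1 (1-step invertible)** *A space is* 1-step invertible *if, whenever an action leads from $x$ to $y$, some action leads from $y$ to $x$.*

The agent is not told which action this is, and several actions may have the same effect. Joining distinct states related in this way gives an undirected graph. We assume that it is connected and has degree at most a constant $\Delta$. The degree bound is automatic when $b$ is constant. Implied constants may depend on $\Delta$.

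**Definition 2 (homogeneous)** *A 1-step invertible task is* homogeneous *of depth $k$ if the largest distance to $G$ is $k$ and there are numbers $b_-,b_=,b_+$ with the following property. At distances $1,\dots,k-1$, exactly $b_-$ actions decrease the distance, $b_=$ preserve it and $b_+$ increase it. At distance $k$, exactly $b_-$ decrease it and the rest preserve it.*

**Definition 3 (polynomial width)** *A family of homogeneous tasks has* polynomial width *if the number of states is $k^{O(1)}$.*

**Definition 4 ($m$-bit agent)** *An* $m$-bit agent *has $2^m$ memory values, one of them initial. At each step an arbitrary randomized rule maps the memory value and the name of the current state to an action and a new memory value. The rule may depend on $n$ and $b$.*

Everything that changes during the search, including weights, replay buffers and clocks, counts as memory. Computation is free.

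## Bounded-Memory Analysis

Until its first reward, zero-initialized Q-learning keeps all its values at zero and acts uniformly at random. It is therefore a 0-bit agent. Whitehead's theorem says that the search time of this one agent grows as $(b_+/b_-)^k$ when $b_+>b_-$. For general agents we have the following.

**Theorem 5** *Fix $0<\varepsilon<1/2$. There is $\alpha>0$ such that in each case below, every $m$-bit agent has a homogeneous task, with at most $n$ states, degree at most 6 and polynomial width, on which*

$$\Pr[\text{search time}\le T]\le Te^{-E}\quad\text{for all }T.$$

1. *The number of actions is a constant depending only on $\varepsilon$, $\ m\le n^{1/2-\varepsilon}$, and $E=\alpha n/(m+\log n)^{1+\varepsilon}$.*
2. *The number of actions is a suitable $b\le n^{\varepsilon}$, $\ m\le\alpha\sqrt n$, and $E=\alpha n/(m+\log n)$.*

Taking $T=e^E/2$ gives a bound on the expectation.

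**Corollary 6** *In both cases the expected search time is at least $e^E/4=\exp(\Omega(\sqrt n))$.*

Unlike Whitehead's formula, the theorem lets the task depend on the agent. This is unavoidable, because a 0-bit agent can have the optimal policy of any fixed task built in.

The hard tasks consist of many parallel corridors. An agent that enters an unfamiliar corridor is likely to slide a long way from the goal, and an agent that climbs toward the goal keeps being diverted into unfamiliar corridors. Climbing one block of the task therefore has probability far below $2^{-m}$. A union bound over the memory value at the start of each block, as in [Borodin and Cook, 1982], lets us multiply these probabilities across blocks.

## Memory for faster search

Earlier work offers several ways to avoid exponential search.

One is to keep a table. This underlies the polynomial bounds of [Koenig and Simmons, 1993; 1996] and the PAC analyses surveyed in [Strehl *et al.*, 2009]. A related approach writes the table on the states themselves [Böckenhauer *et al.*, 2023]. Both use storage at least linear in $n$. For directed graphs with unnamed vertices, linear memory is necessary [Fraigniaud and Ilcinkas, 2004].

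A second is to give the agent more ways to move. With an inverse model it can simulate a random walk on the undirected graph, which takes polynomial time and logarithmic memory [Aleliunas *et al.*, 1979]. With random access to a directed graph, slightly sublinear memory suffices for polynomial time [Barnes *et al.*, 1998]. For automata that can jump between pebbles on a directed graph with named vertices, [Edmonds *et al.*, 1999] prove quasi-polynomial lower bounds. Our agent can neither undo a step nor jump.

A third, developed here, uses only the *existence* of inverses. It builds on four known ideas:

- finding sparse cuts by growing balls [Awerbuch, 1985; Leighton and Rao, 1999];
- random landmarks and nested samples of them [Broder *et al.*, 1994; Thorup and Zwick, 2005];
- approximating distances by a graph on the landmarks, for which we adapt the subemulator and low-hop emulator of [Andoni *et al.*, 2020];
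- replacing restarts by running one copy of a learner for each state at which the agent may end up [Rivest and Schapire, 1993].

The difficulty is to make these work for a single walker that cannot store a map, or even a long path.

## Wall-Building Analysis

The agent stores a small set $W$ of edges, called *walls*. For each endpoint of a wall it also stores a *table* giving one action to each neighbor.

**Definition 7 (walled space)** *The* walled space *is obtained by deleting $W$. At an endpoint of a wall, action $i$ leads to the $i$th remaining neighbor, or does nothing if there is none. Other states keep their actions.*

The tables let the agent simulate this space, which is again 1-step invertible. Let $\Lambda\ge 2\log n+1$ be an integer and put $\beta=4\log n/\Lambda$.

**Definition 8 (survey)** *A* survey at scale $\Lambda$ *moves within the current component $C$ of the walled space and ends in one of two ways. It may report* covered*, having visited all of $C$. Or it may output a* sparse cut*: the edges leaving a nonempty set $U\subsetneq C$, at most $\Delta\beta\min(|U|,|C\setminus U|)$ in number, together with tables for their endpoints.*

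To *seek* $x$ is to run a survey and interrupt it on reaching $x$. Figure 1 gives the algorithm.

> Set $W=\emptyset$ and call VISIT. Whenever a survey outputs a cut, add it to $W$, clear all marks and pending calls, and call VISIT afresh from the current state.
>
> VISIT:
> 1. Run a survey.
> 2. For each ordered pair $(x,y)$ such that $\{x,y\}$ is an unmarked wall, seek $x$. If $x$ is found, mark the wall, cross to $y$, call VISIT, seek $y$, and cross back to $x$.

Figure 1: The wall-building algorithm

The walls take about $n/\Lambda$ bits, and a fast survey stores routes of about $\Lambda$ actions. These costs balance at $\Lambda=\sqrt n$.

**Theorem 9** *For every $2\le q\le n$ there is an agent with $O(q\sqrt n\log^4 n)$ bits whose expected search time on every 1-step invertible task is $n^{O(\log n/\log q)}$.*

With less memory, the agent can wait for a random walk to produce the routes that it cannot store.

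**Theorem 10** *For every $1\le m\le n$ there is an $m$-bit agent whose expected search time on every 1-step invertible task is $\exp\big(O((n/m)\log^3 n\,\log b)\big)$.*

Combining Theorems 5, 9 and 10, with $q=2$ and $q=n^{\varepsilon/2}$, gives the threshold.

**Corollary 11** *Let $T(n,m)$ be the best worst-case expected search time of an $m$-bit agent on 1-step invertible tasks of degree at most 6, maximized over $b\le n$. For suitable constants $\alpha,\alpha'>0$ and each fixed $0<\varepsilon<1/2$:*

| Memory | Search time |
|---|---|
| $\log n\le m\le\alpha\sqrt n$ | $\Omega(n/m)\le\log T\le O((n/m)\log^4 n)$ |
| $m\ge\alpha'\sqrt n\log^4 n$ | $T=n^{O(\log n)}$ |
| $m\ge n^{1/2+\varepsilon}$ | $T=n^{O(1/\varepsilon)}$ |

## LEC Analysis

In Whitehead's *Learning with an External Critic* (LEC), the agent is told whether its last action was optimal. His polynomial bounds store this advice in a table, and some also allow the agent to restart from the start state. Without enough memory, neither form of help suffices.

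**Theorem 12** *Theorem 5 holds even if the agent receives a correct verdict after every action and may restart at any time, keeping its memory.*

## Conclusions

Exponential search on homogeneous tasks is a property of all agents with memory polynomially below $\sqrt n$, and a critic does not remove it. With memory polynomially above $\sqrt n$, search is polynomial on every invertible space of bounded degree.

The results concern the time to first reward. The upper bounds do not promise an optimal policy, which need not fit in the memory allowed. The constant number of actions in Theorem 5 is very large, and we have not tried to reduce it. We leave open whether $\sqrt n\,\mathrm{polylog}\,n$ bits allow polynomial rather than quasi-polynomial time, and where the threshold lies for unbounded degree.

## Appendix

### The hard tasks

Take integers $g\ge3$, $\ell\ge512$, $J\ge2$, and a multiple $M$ of 6 with

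$$M\ge 2^{52}\ell^{4/g}.\tag{1}$$

There is a simple 8-regular graph of girth at least $g$ on a vertex set $Z$ with $|Z|\le7^g$ [Erdős and Sachs, 1963]. Every 8-regular graph splits into four spanning 2-regular subgraphs [Petersen, 1891]. Orienting their cycles gives permutations $\pi_{00},\pi_{01},\pi_{10},\pi_{11}$ of $Z$ such that the eight neighbors of $z$ are the points $\pi_{\sigma i}^{\pm1}z$.

"Up" means toward the goal. The task has *stages* $0,\dots,J\ell$ from top to bottom, each consisting of $g$ layers. Every layer contains:

- states $(c,\sigma,z)\in[2\ell]\times\{0,1\}\times Z$, said to lie in *corridor* $c$;
- *ridge* states $(r,z)\in[\ell]\times Z$.

The states of one stage with given $c,\sigma$ form a *branch*. State names are fixed in advance.

Each state has children in the next layer down. Within a stage, $(c,\sigma,z)$ has children $(c,\sigma,\pi_{\sigma0}z)$ and $(c,\sigma,\pi_{\sigma1}z)$, and $(r,z)$ has the single child $(r,z)$.

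At each junction between stages, independently draw uniform bits $\xi_c$ and a uniform two-to-one map $\rho:[2\ell]\to[\ell]$. Across the junction:

- $(c,\sigma,z)$ has children $(c,\xi_c,\pi_{\sigma0}z)$ and $(c,\xi_c,\pi_{\sigma1}z)$;
- $(r,z)$ has children $(r,z)$ and $(c,1-\xi_c,z)$ for the two values of $c$ with $\rho(c)=r$.

The branch $(c,1-\xi_c)$ below the junction is a *decoy*. Its top states have their parents on the ridge.

Above stage 0, pair off the states of the top layer, possibly leaving one single, and give each pair or single a parent. Repeat until one state, $G$, remains.

Every state has 4 upward *slots*, shared equally among its 1, 2 or 4 parents, and $M$ downward slots, shared equally among its 1, 2 or 3 children. Upward slots at $G$ and downward slots in the bottom layer are loops. The $b=M+4$ actions are assigned to slots by an independent uniform bijection at each state. The start is a fixed state of the bottom layer.

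Every outcome is homogeneous with $(b_-,b_=,b_+)=(4,0,M)$, degree at most 6 and depth $k\ge J\ell g$. The number of states is at most

$$5\ell|Z|\big((J\ell+1)g+2\big)\le10J\ell^2g7^g\le10\cdot14^gJ\ell^2.\tag{2}$$

Within a corridor, projection onto $z$ sends distinct edges at a state to distinct edges of the graph on $Z$. A cycle therefore projects to a closed walk that never backtracks. Hence each corridor has girth at least $g$.

We expose the bijections gradually. Give each state an independent uniform *order* on its slots, and assign the $i$th slot to the $i$th distinct action tried there. This leaves the distribution of trajectories unchanged. Every trajectory *respects* the orders, meaning that the slots of each state are first used in that order.

### Proofs of Theorems 5 and 12

Fix a stage $t$ with $\ell\le t\le(J-1)\ell$.

**Lemma 13** *Fix the junctions. Let $\Gamma$ be the part of one corridor strictly between stages $t-\ell$ and $t+\ell$, and let $x_0\in\Gamma$ be a top state of a decoy. With probability at least $1/2$ over the orders in $\Gamma$, no walk from $x_0$ that respects them makes its first exit from $\Gamma$ by an upward move.*

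*Proof.* Each state of $\Gamma$ has two children. Call it *lucky* if some upward slot precedes all the slots to one of its children. States are lucky independently, each with probability at most $2\cdot4/(4+M/2)\le16/M$. Call a connected subset of $\Gamma$ *heavy* if at least a quarter of its states are lucky.

At most $36^i$ connected sets of size $i$ contain a given state, since each is determined by a tour of a spanning tree. Each is heavy with probability at most $2^i(16/M)^{i/4}$. Put $\gamma=144M^{-1/4}$. By (1), $\gamma\le\ell^{-1/g}/56$, and we have $|\Gamma|\le4\ell\cdot14^g$. So the probability that some heavy set contains $x_0$ or has at least $g$ states is at most

$$\sum_{i\ge1}\gamma^i+|\Gamma|\sum_{i\ge g}\gamma^i\le\frac1{28}+8\cdot4^{-g}<\frac12.$$

It remains to show that an upward first exit produces such a set. Stop the walk at that exit or at the first move that closes a cycle among the undirected edges used, whichever comes first. Before this final move, the edges used form a tree in $\Gamma$. Call a state *risen* if the walk has moved upward from it, counting the final move.

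We first find a connected set $P\subseteq\Gamma$, at least half of whose states are risen, that contains $x_0$ or has at least $g$ states.

Suppose that the final move $x\to y$ closes a cycle. The walk earlier went from $y$ to $x$ inside the tree, so it has traversed the whole cycle in one direction. Half of these moves are upward. Take $P$ to be the cycle.

Otherwise the final move leaves from a top state $x$ of a branch whose top layer has no parents in $\Gamma$. Every edge of the tree path from $x_0$ to $x$ has been traversed toward $x$. Let $P$ be the maximal final segment of this path within that branch. Either $P$ begins at $x_0$, or it begins in the bottom layer of the branch and has at least $g$ states. It ends no lower than it begins, and $x$ is risen, so at least half of its states are risen.

Now let $x$ be any risen state that is not lucky. Before moving up from $x$, the walk went to each child of $x$ and later returned. It did so within the tree, so it returned along the same edge. Both children are therefore risen.

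Let $U$ be the smallest set containing the risen states of $P$ and both children of each of its unlucky members. All its members are risen. Each unlucky member accounts for two distinct tree edges inside $U$, so more than half of $U$ is lucky. The set $P\cup U$ is connected and has at most $2|U|$ states. It is the required heavy set. ∎

A *run* begins with a given memory value at a given state of stage $t$. It *succeeds* on entering stage $t-\ell$, and fails on entering stage $t+\ell$ or restarting.

**Lemma 14** *Over the random task and the agent's choices, a run succeeds with probability at most $2e^{-\ell/256}$.*

*Proof.* A *plunge* is a move from the ridge into a corridor not yet visited in this run. At a plunge, the orders in that corridor are independent of the history and the junctions. By Lemma 13, with conditional probability at least $1/2$ the run neither plunges again nor succeeds. (A plunge into stage $t+\ell$ fails at once.) Success with at least $\ell/64$ plunges thus has probability at most $2^{-\ell/64}\le e^{-\ell/256}$.

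For $1\le i<\ell$, let *trial* $i$ consist of the first upward move into stage $t-i$ and the step after it. Since $g\ge3$, trials do not overlap. Condition on the history up to the selection of the slot for that upward move. Suppose that fewer than $\ell/64$ plunges have occurred, so that at most $\ell$ of the $2\ell$ corridors have been visited. The junction has never been crossed, so its random choices are still uniform. Then:

1. The agent lands on the ridge with probability at least $1/2$. Either it is on the ridge already, or its branch is the decoy with probability $1/2$.
2. Given this, the two corridors below the landing state are a uniform pair, or the agent's previous corridor and a uniform other one. With probability at least $1/2$, one of them is unvisited.
3. The landing state is new. Unless the agent restarts, its next slot is uniform and leads to that corridor with probability $M/(3(M+4))\ge1/4$.

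Count a trial as a hit if it contains a plunge, if it is never completed, or if at least $\ell/64$ plunges precede it. Each trial is a hit with conditional probability at least $1/16$. The number of hits therefore dominates a binomial variable of mean $(\ell-1)/16\ge\ell/32$. Success with fewer than $\ell/64$ plunges requires fewer than $\ell/64$ hits. By the Chernoff bound, this has probability at most $e^{-\ell/256}$. ∎

*Proof of Theorem 5.* Set

$$\ell=512(m+\lceil\log n\rceil),\qquad J=\Big\lfloor\frac{n}{10\cdot14^g\ell^2}\Big\rfloor,\qquad\lambda=e^{\ell/512}.$$

We choose $g$ and $M$ below so that $J\ge2$ and (1) holds. By (2) there are at most $n$ states. Call stage $i\ell$ *checkpoint* $i$.

Sum the success probabilities of runs over all memory values and all states of checkpoints $1,\dots,J-1$. By Lemma 14, the expectation of this sum over tasks is at most $2^{m+1}n\lambda^{-2}\le1/(2\lambda)$. Fix a task for which the sum is at most $1/(2\lambda)$. On this task every such run succeeds with probability at most $1/(2\lambda)$, whatever happened before it.

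Record the index $i$ each time the agent reaches a checkpoint different from the last one. An *attempt* begins when the index changes from $J$ to $J-1$, and ends when it becomes $0$ or $J$. During an attempt $\lambda^{-i}$ is a supermartingale, because

$$\frac1{2\lambda}\lambda^{-(i-1)}+\lambda^{-(i+1)}\le\lambda^{-i}.$$

Here we assign the value 0 if no further checkpoint is reached. An attempt therefore reaches checkpoint 0 with probability at most $\lambda^{-(J-1)}$. At most $T$ attempts begin in $T$ steps, so

$$\Pr[\text{search time}\le T]\le T\lambda^{-(J-1)}\le T\exp\Big(-\frac{n}{20480\cdot14^g\ell}\Big).\tag{3}$$

For case 1, take $g=\lceil(\varepsilon/4)\log\ell\rceil+2$. Then $14^g\le16^3\ell^\varepsilon$ and $\ell^{4/g}\le2^{16/\varepsilon}$, so $M=6\cdot2^{52+\lceil16/\varepsilon\rceil}$ satisfies (1). Since $\ell^{2+\varepsilon}=o(n)$, we have $J\ge2$.

For case 2, take $g=\lceil4/\varepsilon\rceil$ and $M=6\cdot2^{52}\lceil n^{\varepsilon/2}\rceil$. For small $\alpha$ we have $J\ge2$, hence $\ell\le\sqrt n$ and (1) holds. Also $M+4\le n^\varepsilon$ for large $n$.

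In both cases (3) is the stated bound. Finally $7^g=O(\ell)$ and $\ell\le k$, so by (2) there are $O(k^3)$ states. ∎

*Proof of Theorem 12.* Lemma 14 already allows restarts. A restart changes the index to $J$, which preserves the supermartingale inequality. The layer of each name is the same in all outcomes of the construction, and an action is optimal exactly when it moves up. An agent can therefore compute the critic's verdict itself by storing its previous layer modulo 3, or the fact that it has just restarted. This takes two bits. Replacing $m$ by $m+2$ in the proof changes only the constants. ∎

### Walls and cuts

**Lemma 15** *Suppose that a survey at scale $\Lambda$ uses $\mu$ bits, including its output. Suppose also that, from any state of any walled space, it ends correctly within $\tau$ steps with probability at least $1-n^{-4}$. Then there is an agent with $O(\mu+(n/\Lambda)\log^3n+\log n)$ bits and expected search time $O(n^3\tau)$.*

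*Proof.* Run Figure 1, and assume first that all surveys are correct. Charge each cut to the states on its smaller side, at most $\Delta\beta$ edges per state. The component of a charged state at least halves, so

$$|W|\le\Delta\beta n\log n=O((n/\Lambda)\log^2n).$$

Tables, marks and the stack of calls take $O(\log n)$ bits per wall.

Each cut increases the number of components, so VISIT is started afresh at most $n$ times. Between cuts, each recursive call marks a new wall. Since $|W|=O(n)$, there are $O(n)$ calls, each running $O(n)$ surveys. Thus there are $O(n^3)$ surveys in all.

Consider the period after the last cut. Seeking $x$ succeeds exactly when $x$ is in the current component. By induction, each call ends in the component where it began, having covered it and marked every wall that touches it. VISIT is called on both sides of each marked wall. The original graph is connected, so every state is visited.

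By a union bound over the surveys, the goal is found from any start within some $T_0=O(n^3\tau)$ steps with probability at least $1/2$. Now erase the memory and begin again with probability $1/(4T_0)$ at each step, and also whenever the procedure halts or would exceed its memory. Each new beginning finds the goal with probability at least $3/8$ and lasts at most $4T_0$ steps in expectation. Simulated idle steps are counted here, which only overestimates the time. ∎

**Lemma 16** *Let $\varphi:C\to\{0,1,2,\dots\}$ change by at most 1 along each edge, and take both the value 0 and a value at least $\Lambda$. Put*

$$N_j=|\varphi^{-1}(j)|,\qquad A_j=N_0+\dots+N_j,\qquad A'_j=N_{j+1}+\dots+N_\Lambda.$$

*Some $j\le\Lambda-2$ satisfies $N_{j+1}\le\beta\min(A_j,A'_j)$. For any such $j$, the edges leaving $\{\varphi\le j\}$ form a sparse cut.*

*Proof.* Since $C$ is connected, $N_0,\dots,N_\Lambda$ are positive. The ratios $A_j/A'_j$ for $0\le j<\Lambda$ lie in $[1/n,n]$. Hence for some $j\le\Lambda-2$,

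$$\Big(1+\frac{N_{j+1}}{A_j}\Big)\Big(1+\frac{N_{j+1}}{A'_{j+1}}\Big)=\frac{A_{j+1}/A'_{j+1}}{A_j/A'_j}\le n^{2/(\Lambda-1)}\le1+\beta.$$

The last step uses $2^x\le1+x$ on $[0,1]$. The first claim follows because $A'_{j+1}\le A'_j$. Every edge leaving $\{\varphi\le j\}$ ends at level $j+1$, so there are at most $\Delta N_{j+1}$ of them. ∎

### Proof of Theorem 9

Put $\Lambda=s=\lceil\sqrt n\rceil$, and let $d$ be distance in $C$. A set $L$ of names is *good* if $|C|<s$, or if for each $x\in C$ it contains one of the $s$ states nearest to $x$, with ties broken by name.

We first assume that the agent can return to a state $v$ at will. A *probe* from $v$ executes an action string starting at $v$ and reports the final state.

**Lemma 17** *There is a deterministic program that, given $v\in C$ and a good set $L$ of size $O(\sqrt n\log n)$, completes a survey at scale $s$. It uses $O(\sqrt n\log^2n)$ bits and at most $Q=n^{O(1)}$ probes from $v$, each of length $O(s)$.*

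*Proof.* Call the members of $(L\cap C)\cup\{v\}$ *landmarks*. Let $p(x)$ be the landmark nearest to $x$, with ties going to the least name. Put

$$r(x)=d(x,p(x)),\qquad B(x)=\{y:d(x,y)\le r(x)+1\}.$$

Fewer than $s$ states are at distance less than $r(x)$ from $x$. So $r(x)<s$ and $|B(x)|\le(\Delta+1)^2s$.

A *route* to $x$ is an action string leading from $v$ to $x$. Given one, $b$ probes give the table of $x$. Breadth-first search then finds $p(x)$, $r(x)$, $B(x)$ and shortest action strings from $x$ to all of $B(x)$, stored as a tree in $O(s\log n)$ bits.

*Cells.* The *cell* of a landmark $u$ is $p^{-1}(u)$. If $x$ is not a landmark, link it to its least neighbor $y$ with $p(y)=p(x)$ and $r(y)=r(x)-1$. The next state on a shortest path to $p(x)$ qualifies: its nearest landmarks are among those of $x$ and include $p(x)$. The links make each cell a tree of depth less than $s$.

Links can be computed by the searches above, and by invertibility they can be followed away from the root. Given a route to $u$, depth-first search therefore lists its cell in $O(s\log n)$ bits. It gives each member $x$ a route that is longer by $r(x)$.

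*Distances between landmarks.* For each $x\in C$ and $y\in B(x)$, form an arc from $p(x)$ to $p(y)$ of length $r(x)+d(x,y)+r(y)$. Let $\delta(u)$ be the distance from $v$ to $u$ along these arcs. We claim that for all $x,y\in C$,

$$\delta(p(x))\le\delta(p(y))+4d(x,y)+2r(x).\tag{4}$$

Follow a shortest path from $y$ to $x$, hopping from the current state $z$ by $h=\min(r(z)+1,d(z,x))$ edges. Each hop gives an arc. The function $r$ changes by at most 1 along an edge. So if $h=r(z)+1$, the arc has length at most $2r(z)+2h\le4h$. Otherwise the hop ends at $x$, and the arc has length at most $2h+2r(x)$. Summing proves (4). Taking $y=v$ shows that $\delta$ is finite at every landmark.

Run Dijkstra's algorithm from $v$, settling exactly the landmarks with $\delta\le8s+6$. The arcs leaving $u$ are generated by listing its cell. For each landmark, store only its status, its tentative distance, its predecessor, and the pair $(x,y)$ that defines its incoming arc.

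Routes are rebuilt when needed by following the chain of predecessors forward from $v$. Given a route to one landmark of the chain, list its cell until the stored $x$ appears, and then extend the route to $y$ and on to $p(y)$. This is a simple loop with polynomially many probes, and it gives a route to $u$ of length $\delta(u)$. Only a constant number of routes and searches are held at once.

If no unsettled landmark has a finite tentative distance at the end, then all landmarks are settled. All cells have then been visited, and the program reports *covered*.

*The cut.* Otherwise some landmark has $\delta>8s+6$. Define

$$\psi(x)=\min_{y\in C}\big[\delta(p(y))+6d(x,y)\big],\qquad\varphi(x)=\lfloor\psi(x)/6\rfloor.$$

Then $\varphi(v)=0$, and $\varphi$ changes by at most 1 along an edge. By (4), the term for $y$ is at least $\delta(p(x))+2(d(x,y)-r(x))$. Comparison with $y=x$ shows that the minimum is attained in $B(x)$. It also follows that

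$$\psi(x)\ge\delta(p(x))-2r(x).\tag{5}$$

In particular $\varphi\ge s$ at an unsettled landmark, so Lemma 16 applies.

Suppose that $\varphi(x)\le s$, that is, $\psi(x)\le6s+5$. By (5), $p(x)$ is settled. So is $p(y)$ for a minimizing $y$, since $\delta(p(y))\le\psi(x)$. Minimizing only over those $y\in B(x)$ with $p(y)$ settled therefore gives $\psi(x)$ when $\varphi(x)\le s$, and gives more than $6s+5$ otherwise.

By listing the settled cells, the program can thus list all states with $\varphi\le s$, with their values and routes. It computes the counts of Lemma 16 for one $j$ at a time, and outputs a sparse cut with its tables. The cut has $O(\sqrt n\log n)$ edges, so it fits in the stated memory. ∎

We now remove the assumption that the agent can return to $v$.

**Lemma 18** *There is a survey at scale $s$ that uses $O(q\sqrt n\log^4n)$ bits and ends correctly within $n^{O(\log n/\log q)}$ steps with probability at least $1-n^{-4}$.*

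*Proof.* Let $L_0$ consist of $\lceil8\sqrt n\ln n\rceil$ independent uniform names. It misses a fixed set of $s$ names with probability at most $n^{-8}$, so it is good except with probability $n^{-7}$. Form $L_{j+1}$ by keeping each member of $L_j$ independently with probability $1/q$. Put

$$H=\lceil7\log n/\log q\rceil,\qquad K=\lceil8q\ln n\rceil.$$

Then $L_H$ is empty except with probability $n^{-6}$.

We define procedures $F_0,\dots,F_H$. Each $F_j$ is deterministic given $L_0,\dots,L_j$. It either returns with the agent at a state of $L_j$, or ends the survey, or aborts.

The procedure $F_0$ records, for each state it visits, the neighbors found, an action to each, and the number of actions tried. It repeatedly follows known transitions to a state with an untried action and tries the next such action. It returns as soon as it stands in $L_0$, and aborts if it has visited $s$ states without doing so. If no untried action can be reached, the known reachable states are closed under all actions. They then make up $C$, and it reports *covered*.

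This takes $O(bs^2)$ steps. Apart from where it stops, the path of $F_0$ depends only on its starting state. So the probability that it aborts from some start is at most $n^{-7}$.

The procedure $F_{j+1}$ starts with an empty pool of programs and repeats these steps:

1. Call $F_j$, arriving at some $u\in L_j$.
2. If $u\in L_{j+1}$, discard the pool and return.
3. If the pool has no program for $u$, add a fresh copy of the program of Lemma 17 with $v=u$ and $L=L_0$. Abort if the pool would exceed $K$ programs.
4. Execute the next probe of the program for $u$. If that program finishes, end the survey with its answer.

Every probe starts at the state its program expects. So when $L_0$ is good, any answer is correct.

Fix $L_0,\dots,L_j$ and a starting state. With step 2 omitted, the sequence of arrival states is determined. An abort in step 3 requires its first $K$ distinct members all to lie outside $L_{j+1}$. This has probability $(1-1/q)^K\le n^{-8}$. Take a union bound over all starts and levels, and over the earlier exceptional events. With probability at least $1-n^{-4}$, the set $L_0$ is good, $L_H$ is empty and no call aborts. Then $F_H$ cannot return, so it ends the survey correctly.

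A call of $F_{j+1}$ makes at most $KQ+1$ calls of $F_j$, each followed by at most one probe. Since $KQ=n^{O(1)}$, the total time is $n^{O(H)}$. At most one pool per level exists at any time, so the memory is $O(HK\sqrt n\log^2n)=O(q\sqrt n\log^4n)$. ∎

Theorem 9 follows from Lemmas 15 and 18. ∎

### Proof of Theorem 10

We give a survey for any scale $2\log n+1\le\Lambda\le n$. The agent walks uniformly at random in the walled space and only observes. Time is divided into *rounds*, each beginning with a uniform guess $v\in[n]$.

A round consists of successive *measurements*. A measurement of a pair $(x,a)$ records the result of action $a$ at $x$, if it is seen. It also records the least $j\le\Lambda$ such that the walk was at $x$ exactly $j$ steps after its latest visit to $v$. At each visit to $v$, a coin ends the measurement with probability $\kappa=\eta b^{-\Lambda-1}$, where $\eta$ is chosen below. This takes $O(\log n)$ bits.

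If $d(v,x)>\Lambda$ or $x\notin C$, no $j$ is recorded. Otherwise, after each toss that does not end the measurement, the walk follows a fixed shortest path to $x$ and then takes $a$ with probability at least $b^{-\Lambda-1}$. So the probability that the measurement ends without the correct distance and successor is at most $\kappa b^{\Lambda+1}=\eta$.

Correct measurements complete a survey as follows. Measure every name. If none is at distance $\Lambda$, then all of $C$ has been seen, and the agent reports *covered*. Otherwise it applies Lemma 16 with $\varphi=d(v,\cdot)$, obtaining the counts, edges and tables by further measurements. These loops use at most $Q=n^{O(1)}$ measurements, whatever the answers. They need $O(\log n)$ bits besides the output, which we cap at $\Delta\beta n$ edges.

The guess $v$ may be visited rarely or never. Put $R=\lceil2Q/\kappa\rceil$ and abandon the round with probability $1/(2nR)$ at each step. The round finishes if the following three independent events occur:

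- Among its first $nR$ positions, the walk is at $v$ at least $R$ times. Some state has this property and $v$ is independent of the walk, so the probability is at least $1/n$.
- The first $R$ tosses of the measurement coin include $Q$ endings. By Markov's inequality, the probability is at least $1/2$.
- The round is not abandoned within $nR$ steps. The probability is at least $1/2$.

The expected number of rounds is thus at most $4n$, and the expected time is at most $8n^2R$. The probability of any wrong measurement is at most $4nQ\eta$. Take $\eta=1/(8n^5Q)$. By Markov's inequality, the survey ends correctly within $16n^6R=b^\Lambda n^{O(1)}$ steps with probability at least $1-n^{-4}$.

Lemma 15 now gives an agent with $O((n/\Lambda)\log^3n)$ bits and expected search time $b^\Lambda n^{O(1)}$. Let $c_0$ be a large constant. If $m\ge c_0\log^3n$, take $\Lambda=\lceil c_0(n/m)\log^3n\rceil$. For smaller $m$, use the uniform random walk, whose expected search time is at most $nb^n$. Both choices give the stated bound. ∎

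## References

[Aleliunas *et al.*, 1979] R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lovász, and C. Rackoff. Random walks, universal traversal sequences, and the complexity of maze problems. In *Proceedings of FOCS*, 1979.

[Andoni *et al.*, 2020] A. Andoni, C. Stein, and P. Zhong. Parallel approximate undirected shortest paths via low hop emulators. In *Proceedings of STOC*, 2020. arXiv:1911.01956.

[Awerbuch, 1985] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4), 1985.

[Barnes *et al.*, 1998] G. Barnes, J. F. Buss, W. L. Ruzzo, and B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM Journal on Computing*, 27(5), 1998.

[Böckenhauer *et al.*, 2023] H.-J. Böckenhauer, F. Frei, W. Unger, and D. Wehner. Zero-memory graph exploration with unknown inports. arXiv:2301.13860, 2023.

[Borodin and Cook, 1982] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM Journal on Computing*, 11(2), 1982.

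[Broder *et al.*, 1994] A. Z. Broder, A. R. Karlin, P. Raghavan, and E. Upfal. Trading space for time in undirected s-t connectivity. *SIAM Journal on Computing*, 23(2), 1994.

[Edmonds *et al.*, 1999] J. Edmonds, C. K. Poon, and D. Achlioptas. Tight lower bounds for st-connectivity on the NNJAG model. *SIAM Journal on Computing*, 28(6), 1999.

[Erdős and Sachs, 1963] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle, Math.-Nat.*, 12, 1963.

[Fraigniaud and Ilcinkas, 2004] P. Fraigniaud and D. Ilcinkas. Digraphs exploration with little memory. In *Proceedings of STACS*, 2004.

[Koenig and Simmons, 1993] S. Koenig and R. G. Simmons. Complexity analysis of real-time reinforcement learning. In *Proceedings of AAAI*, 1993.

[Koenig and Simmons, 1996] S. Koenig and R. G. Simmons. The effect of representation and knowledge on goal-directed exploration with reinforcement-learning algorithms. *Machine Learning*, 22, 1996.

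[Leighton and Rao, 1999] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6), 1999.

[Petersen, 1891] J. Petersen. Die Theorie der regulären graphs. *Acta Mathematica*, 15, 1891.

[Rivest and Schapire, 1993] R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2), 1993.

[Strehl *et al.*, 2009] A. L. Strehl, L. Li, and M. L. Littman. Reinforcement learning in finite MDPs: PAC analysis. *Journal of Machine Learning Research*, 10:2413–2444, 2009.

[Thorup and Zwick, 2005] M. Thorup and U. Zwick. Approximate distance oracles. *Journal of the ACM*, 52(1), 2005.

[Whitehead, 1991] S. D. Whitehead. A complexity analysis of cooperative mechanisms in reinforcement learning. In *Proceedings of AAAI*, 1991.
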